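\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Low-rank matrix recovery from designs with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovery guarantees for complex projective designs derandomize each measurement vector, but they draw the vectors independently. We study how far this independence can be reduced. For $r\le n/8$ and every $k$, we construct $c\min\{n^2,r^2n^2/k\}$ random unit vectors in $\C^n$, any $k$ of which are exactly independent and uniformly distributed, such that with high probability two mutually orthogonal projections of rank $r$ have identical rank-one measurements. For every $t$, stable uniform recovery fails at the same sample size for a suitable exact $t$-design. Hence a uniform guarantee with $O(rn)$ measurements, for $r\ll n$, requires independence of order $rn$. The lower bound is sharp up to a factor $\log^2 n$. Nuclear norm minimization attains it for every $3$-design if $\log(2n)\le k\le n\log(2n)$, and for every $4$-design if $\log(2n)\le k\le rn\log(2n)$.
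\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal{H}_n$ be the space of Hermitian $n\times n$ matrices. Unit vectors $a_1,\ldots,a_m\in\C^n$ define the measurement operator
\begin{align}\label{eq:A}
\A\colon\mathcal{H}_n\to\R^m,\qquad \A(Z)=\sqrt{n(n+1)}\,\big(a_j^*Za_j\big)_{j=1}^m .
\end{align}
The task is to reconstruct a matrix $X\in\mathcal{H}_n$ of approximately low rank from $b=\A(X)+\epsilon$, where $\|\epsilon\|_{\ell_q}\le\eta$. The standard decoder is nuclear norm minimization,
\begin{align}\label{eq:nnm}
\min_{Z\in\mathcal{H}_n}\|Z\|_*\quad\text{subject to}\quad\|\A(Z)-b\|_{\ell_q}\le\eta .
\end{align}
We are concerned with \emph{uniform} guarantees, in which a single draw of the $a_j$ works for all $X$. Gross, Krahmer and Kueng \cite{GKK} proposed to reduce the randomness of rank-one measurements by drawing the $a_j$ from a design.

\begin{definition}
A weighted complex projective $t$-design is a finitely supported probability distribution on the unit sphere of $\C^n$ under which $\E(aa^*)^{\otimes t}$ has the same value as under the uniform distribution. Random variables are $k$-wise independent if every subfamily of at most $k$ of them is independent.
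\end{definition}

Gilles \cite{Gilles} proved that $m\gtrsim r^3n\log(2n)$ independent draws from any $3$-design give stable and uniform recovery of matrices of rank $r$. The strength three cannot be lowered, because some $2$-designs require of the order of $n^2$ measurements \cite{GKK}. The randomness that remains lies in the independence of the draws. The usual next step in derandomization is to replace independence by $k$-wise independence. This does for the whole sequence what a design does for a single vector: it preserves the moments of low order.

We show that this step is expensive. With $k$-wise independent draws, the number of measurements needed in the worst case is at least of order
\begin{align}\label{eq:tradeoff}
\min\Big\{n^2,\ \frac{r^2n^2}{k}\Big\},
\end{align}
for $r\le n/8$ and however strong the design is. We also prove that \eqref{eq:tradeoff} is the correct order up to logarithms, in the ranges of $k$ given in Theorem \ref{th:upper}.

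\section{Main results}

We write $Z_r$ for a best rank-$r$ approximation of $Z\in\mathcal{H}_n$ and put $Z_c=Z-Z_r$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The letters $c,C$, with or without indices, denote positive absolute constants. Those without indices may change from line to line.

\begin{theorem}\label{th:lower}
Let $1\le r\le n/8$, $k\ge1$ and $0<\delta<1$, and assume that
\begin{align}\label{eq:mlower}
m\le c_1\delta^4\min\Big\{n^2,\ \frac{r^2n^2}{k}\Big\}.
\end{align}
Then there are $k$-wise independent random vectors $a_1,\ldots,a_m$, each uniformly distributed on the unit sphere of $\C^n$, with the following property. With probability at least $1-\delta$ there exist orthogonal projections $\Pi_+,\Pi_-$ of rank $r$ such that
\[
\Pi_+\Pi_-=0\qquad\text{and}\qquad\A(\Pi_+)=\A(\Pi_-).
\]
\end{theorem}

This rules out every decoder, even without noise and even if $X$ is known to be a projection. For $r=1$ it says that $k$-wise independent phase retrieval can be non-injective with $cn^2/k$ measurements, while $O(n)$ independent ones suffice. The obstruction carries over to designs in the following form.

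\begin{theorem}\label{th:design}
Under the assumptions of Theorem \ref{th:lower}, let $t\in\mathbb{N}$ and $\gamma>0$. Then there are a weighted $t$-design and $k$-wise independent draws $a_1,\ldots,a_m$ from it such that, with probability at least $1-2\delta$,
\[
\A(\Pi_+)=\A(\Pi_-+E)
\]
for some orthogonal projections $\Pi_\pm$ of rank $r$ with $\Pi_+\Pi_-=0$ and some $E\in\mathcal{H}_n$ with $\|E\|_*\le\gamma$.
\end{theorem}

Given any $K>0$, choose $\gamma$ small. Then on this event no decoder satisfies $\|X-X^\#\|_F\le K\|X_c\|_*$ for all $X$ with noiseless data, as one sees by taking $X=\Pi_+$ and $X=\Pi_-+E$. Exact recovery by \eqref{eq:nnm} fails too. From the exact measurements of $\Pi_+-\Pi_-$, which has rank $2r$, it returns a matrix of nuclear norm at most $\gamma$.

The next theorem shows that these examples are close to extremal.

\begin{theorem}\label{th:upper}
Let $n\ge20$, $1\le r\le n$, $0<\rho<1$ and $q\ge2$. Let $a_1,\ldots,a_m$ be $k$-wise independent and drawn either
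\begin{enumerate}
\item[(a)] from a weighted $3$-design, with $\log(2n)\le k\le n\log(2n)$, or
\item[(b)] from a weighted $4$-design or the uniform distribution, with $\log(2n)\le k\le rn\log(2n)$.
\end{enumerate}
Assume that
\begin{align}\label{eq:mupper}
m\ge C_1\min\Big\{n^2\log(2n),\ \frac{r^2n^2\log^2(2n)}{\rho^4k}\Big\}.
\end{align}
Then, with probability at least $1-1/n$, the following holds for all $X\in\mathcal{H}_n$ and all $\epsilon$ with $\|\epsilon\|_{\ell_q}\le\eta$. Every solution $X^\#$ of \eqref{eq:nnm} satisfies
\[
\|X-X^\#\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{20(3+\rho)}{1-\rho}\cdot\frac{\eta}{m^{1/q}} .
\]
\end{theorem}

Let us compare these statements with earlier work, keeping $\rho$ and $\delta$ fixed. For independent draws from a $4$-design, $O(rn\log n)$ measurements suffice by \cite{KRT,KKRT}, and Huang and Li \cite{HL} recently removed the logarithm. For $3$-designs, the bound $O(r^3n\log n)$ was proved for Clifford orbits in \cite{KZG} and in general in \cite{Gilles}, where a linear dependence on $r$ is conjectured. For the rank-one case see also \cite{YXZ}.

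Our theorems locate the amount of independence behind these bounds. Suppose that $m\le cn^2$ and $r\le n/8$. At the sample size $m\asymp r^3n\log n$ of \cite{Gilles}, stable uniform recovery from $3$-designs holds for $k\asymp (n/r)\log n$, and it can fail for $k\le cn/(r\log n)$. At the optimal sample size $m\asymp rn$ it can fail unless $k\gtrsim rn$, that is, unless $k$ is a constant fraction of $m$. As a by-product, the largest admissible $k$ in (a) shows that $O(r^2n\log n)$ independent draws from a $3$-design suffice.

We are not aware of an earlier lower bound for $k$-wise independent rank-one measurements beyond the dimension count $m\gtrsim rn$. For sparse vectors, limited independence was used to construct restricted isometries in \cite{BFMM}. The closest analogues of \eqref{eq:tradeoff} that we know are trade-offs between sample size and running time, for refuting random constraint satisfaction problems \cite{RRS} and for certifying restricted isometries \cite{DKWB}. The lower bound in \cite{DKWB} is a bound on a low-degree likelihood ratio, and an estimate of that kind is one step of our proof.

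\begin{remark}
Theorems \ref{th:lower} and \ref{th:design} are worst-case statements about uniform recovery. The projections depend on the draw, and the joint distribution and the design are not explicit. We make no claim about a prescribed design, such as the stabilizer states, or about a prescribed $k$-wise independent generator. For general $3$-designs and $n\log(2n)<k<rn$ we do not prove a matching upper bound.
\end{remark}

\section{Proofs}

For Theorem \ref{th:lower} we start with independent Gaussian vectors and multiply half of the coordinates of each vector by a phase. The phases are chosen so that a hidden random matrix of low rank lies in the kernel of $\A$. Lemma \ref{lem:gamma} shows that they have small Fourier coefficients of low degree. It uses the two-replica computation that is standard for low-degree likelihood ratios \cite{KWB}. Lemma \ref{lem:repair} then makes the phases exactly $k$-wise independent.

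Correcting a distribution by duality and hypercontractivity is an idea of O'Donnell and Zhao \cite{OZ}. Their bound loses a factor $e^k$, which we cannot afford. We avoid this loss by first reweighting the distribution. Other rigorous consequences of low-degree bounds can be found in \cite{HKK}.

For Theorem \ref{th:upper} the small ball method of \cite{KKRT,Gilles} is not available, because it relies on full independence. We instead control all relevant matrices by one operator norm on a tensor power, in the spirit of the Kikuchi matrices of \cite{WEM,Hastings}. The $3$-design property enters through the mixed moment $\E\,(a^*Za)^2\,a^*|Z|a$, which is also the key quantity in \cite{Gilles}.

\subsection{Proof of Theorem \ref{th:lower}}

Let $\T=\R/2\pi\Z$. Unless another measure is indicated, integrals over $\T^m$ refer to normalized Haar measure. We write $\|\cdot\|_p$ for $L^p$ norms with $p<\infty$. A function $f$ on $\T^m$ has \emph{degree at most $k$} if $\hat f(\alpha)=0$ for all $\alpha\in\Z^m$ with $|\supp\alpha|>k$. A probability measure on $\T^m$ is \emph{$k$-wise uniform} if its coordinates are uniform and $k$-wise independent. Equivalently, it agrees with Haar measure on trigonometric polynomials of degree at most $k$.

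For $A\subseteq\{1,\ldots,m\}$ and $\lambda\ge1$ put
\[
|F|_A=\sum_{\supp\alpha=A}|\hat F(\alpha)|,\qquad [F]_\lambda=\Big(\sum_A\lambda^{|A|}|F|_A^2\Big)^{1/2}.
\]
If $[F]_\lambda<\infty$, the Fourier series of $F$ converges absolutely. Lemma \ref{lem:product} provides an absolute constant $\Lambda\ge2$ such that
\begin{align}\label{eq:product}
\Big|\int fF_1F_2F_3\Big|\le(2e)^k\|f\|_1[F_1]_\Lambda[F_2]_\Lambda[F_3]_\Lambda
\end{align}
for all real $f\in L^1$ of degree at most $k$.

Fix $\epsilon_0=(90\Lambda)^{-1/2}$ and let
\[
\kappa(x)=1+\epsilon_0\sum_{l\ne0}l^{-2}e^{\ii lx}.
\]
This is an even probability density on $\T$ with $|\kappa-1|\le1/4$. Let $T$ be convolution with $\kappa^{\otimes m}$. Since $\sum_{l\neq0}l^{-4}\le3$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:smooth}
[TF]_{30\Lambda}\le\|F\|_2 .
\end{align}

\begin{lemma}\label{lem:repair}
Let $P$ be a probability measure on $\T^m$ and define
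\[
\Delta(P)=\sum_{1\le|\supp\alpha|\le3k}|\hat P(\alpha)|^2\prod_{j\in\supp\alpha}\epsilon_0^{-4}\alpha_j^8 .
\]
There is a $k$-wise uniform probability measure $\mu$ with $\mu(\supp P)\ge1-4\Delta(P)^{1/4}$. If $P$ depends measurably on a random parameter, then $\mu$ can be chosen measurably, for almost every value of the parameter.
\end{lemma}

\begin{proof}
Put $\theta=\Delta(P)^{1/4}$. If $\theta=0$ take $\mu=P$, and if $\theta\ge1/4$ take Haar measure. Otherwise let
\[
L(x)=\sum_{|\supp\alpha|\le3k}\hat P(\alpha)e^{\ii\langle\alpha,x\rangle}.
\]
By the definition of $\Delta$ we have $L=1+\theta T^2H$ for a real function $H$ with $\|H\|_2=\theta$. Define
\[
g_0=\frac1{1+T(H^2)},\qquad g=Tg_0 .
\]
Then $\|1-g_0\|_2^2\le\int(1-g_0)\le\theta^2$. Lemma \ref{lem:reverse} gives $0\le g\le(1+(T^2H)^2)^{-1}$, and therefore
\begin{align}\label{eq:cutoff}
g^2L\le1+\theta\quad\text{everywhere.}
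\end{align}

Let $g_1$ be the part of $g$ of degree at most $k$. By \eqref{eq:smooth},
\[
[g-g_1]_\Lambda\le30^{-(k+1)/2}[g-1]_{30\Lambda}\le30^{-(k+1)/2}\theta,\qquad[g+g_1]_\Lambda\le2,\qquad[L]_\Lambda\le2 .
\]
Since $(2e)^2<30$, inequality \eqref{eq:product} yields
\[
\Big|\int f\,(g_1^2-g^2)L\Big|\le\theta\|f\|_1
\]
for all real $f\in L^1$ of degree at most $k$. By the Hahn--Banach theorem there is a real function $h$ with $|h|\le\theta$ and $\int fh=\int f(g_1^2-g^2)L$ for all such $f$.

Let $f$ be a trigonometric polynomial of degree at most $k$. Then $fg_1^2$ has degree at most $3k$ and an absolutely convergent Fourier series. Hence
\begin{align}\label{eq:match}
\int fg_1^2\,dP=\int fg_1^2L=\int f\,(g^2L+h).
\end{align}
Define
\[
d\mu=\frac{g_1^2}{1+2\theta}\,dP+\Big(1-\frac{g^2L+h}{1+2\theta}\Big)dx .
\]
This measure is nonnegative by \eqref{eq:cutoff}. By \eqref{eq:match} it is a $k$-wise uniform probability measure. Taking $f=1$ in \eqref{eq:match} gives
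\[
\int g_1^2\,dP\ge\Big(\int g\Big)^2-\|L-1\|_1-\theta\ge1-3\theta^2-\theta\ge1-2\theta .
\]
Thus $\mu(\supp P)\ge(1-2\theta)/(1+2\theta)\ge1-4\theta$.

In the presence of a parameter, all objects except $h$ are given by measurable formulas. To obtain a jointly measurable $h/\theta$ on the event $\{0<\theta<1/4\}$, apply the Hahn--Banach theorem once, in $L^1$ of the product of this event with $\T^m$. The functional is $f\mapsto\E\,\theta^{-1}\int f(g_1^2-g^2)L$, defined on functions of degree at most $k$ in the torus variable.
\end{proof}

We turn to the Fourier coefficients of the planted phases. Let $4r\le d$. Let $U,V,U',V'$ be independent and uniformly distributed among the complex $d\times r$ matrices with orthonormal columns, and put $W=UV^*$ and $W'=U'V'^*$. Let $u,v\in\C^d$ be independent standard complex Gaussian vectors. With $\sgn z=z/|z|$, define the following functions of $(W,W')$:
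\[
\gamma_l=\E_{u,v}\Big[\overline{\sgn(u^*Wv)^{2l}}\,\sgn(u^*W'v)^{2l}\Big],\qquad\Phi=\sum_{l\ge1}l^8|\gamma_l| .
\]

\begin{lemma}\label{lem:gamma}
For $1\le p\le c_2rd$ we have
\[
\|\Phi\|_p\le C\,\frac{p\,(r^2+p)}{r^2d^2}.
\]
\end{lemma}

\begin{proof}
The matrices $M=U^*U'$ and $N=V^*V'$ are independent. Each has the distribution considered in Lemma \ref{lem:corner}, which is invariant under left and right multiplication by unitaries. Given $V$ and $V'$, the vectors $\xi=V^*v$ and $\xi'=V'^*v$ are standard Gaussian in $\C^r$ with $\E_v\,\xi\xi'^*=N$. Conditionally on everything but $u$, the variables $u^*Wv$ and $u^*W'v$ are jointly complex Gaussian with correlation coefficient
\[
\omega=\frac{\xi^*M\xi'}{|\xi|\,|\xi'|}.
\]

By rotation symmetry, the expansion of $\sgn(z)^{2l}$ in complex Hermite polynomials contains only the bidegrees $(2l+i,i)$ with $i\ge0$. Mehler's formula therefore gives
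\[
\gamma_l=\E_v\sum_{i\ge0}c_{l,i}\,\omega^{2l}|\omega|^{2i},\qquad c_{l,i}\ge0,\quad\sum_ic_{l,i}=1 .
\]
We keep the term $(l,i)=(1,0)$ and estimate all others in absolute value. They contribute at most $C\,\E_v|\omega|^4(1-|\omega|^2)^{-9}$ to $\Phi$. Hence
\begin{align}\label{eq:split}
\Phi\le|\E_v\omega^2|+C\big(\E_v|\omega|^8\big)^{1/2}\big(\E_v(1-|\omega|^2)^{-18}\big)^{1/2}.
\end{align}
We bound the three expressions on the right in $L^{2p}$.

\emph{First expression.} Condition on $V,V'$. By the invariance of $M$, we may assume that $N$ is diagonal with entries $\sigma_i\in[0,1]$. Put $h_{ij}(\xi)=\xi_i\xi_j/|\xi|^2$. Then
\[
\E_v\omega^2=\sum_{i,j,i',j'}M_{ii'}M_{jj'}\,\E_v\big[\overline{h_{ij}(\xi)}\,h_{i'j'}(\xi')\big].
\]
The pairs $(\xi_i,\xi_i')$ are independent, and the law of each is invariant under a common phase. So only terms with $\{i,j\}=\{i',j'\}$ remain.

Every Hermite polynomial occurring in $h_{ij}$ has degree at least one in each of the coordinates $i$ and $j$, and at least two if $i=j$. Mehler's formula gives
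\[
\big|\E_v\overline{h_{ij}(\xi)}\,h_{ij}(\xi')\big|\le\sigma_i\sigma_j\,\E_v|h_{ij}(\xi)|^2\le\frac{2\sigma_i\sigma_j}{r^2}.
\]
Thus $\E_v\omega^2$ is a quadratic form in the entries of $M$ whose coefficients have Euclidean norm at most $C\|N\|_F^2/r^2$. Applying Lemma \ref{lem:corner} first to $M$ and then to $N$, we get
\begin{align}\label{eq:first}
\|\E_v\omega^2\|_{2p}\le\frac{Cp}{dr^2}\,\big\|\,\|N\|_F^2\big\|_{2p}\le C\,\frac{p(r^2+p)}{r^2d^2}.
\end{align}

\emph{Second expression.} As a function of $v$, the numerator of $\omega$ is a Gaussian quadratic form with mean $\tr(MN^*)$ and variance $\|M\|_F^2$. For $r\ge40$ we have $\E_v|\xi|^{-24}\le Cr^{-12}$. H\"older's inequality and Gaussian hypercontractivity then give
\[
(\E_v|\omega|^8)^{1/8}\le\frac Cr\big(\|M\|_F+|\tr(MN^*)|\big).
\]
For $r<40$ the same bound follows from $|\omega|\le\|M\|_F$. By Lemma \ref{lem:corner},
\begin{align}\label{eq:second}
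\big\|(\E_v|\omega|^8)^{1/2}\big\|_{2p}\le C\,\frac{(r^2+p)^2}{r^4d^2}\Big(1+\frac{p^2}{d^2}\Big)\le C\,\frac{p(r^2+p)}{r^2d^2}.
\end{align}
In the last step we used that $(1+p/r^2)(1+p^2/d^2)\le4p$ for $1\le p\le rd$.

\emph{Third expression.} Put $S=I-M^*M$, so that $1-|\omega|^2\ge\xi'^*S\xi'/|\xi'|^2$. For $r<40$ we bound the right-hand side from below by $\det S$. For $r\ge40$ we use the arithmetic-geometric mean inequality in an eigenbasis of $S$:
\[
1-|\omega|^2\ge(\det S)^{1/r}\,\frac r{|\xi'|^2}\prod_{i=1}^r|\xi_i'|^{2/r}.
\]
Here $\E_v(|\xi'|^2/r)^{36}\le C$ and $\E_v\prod_i|\xi_i'|^{-72/r}=\Gamma(1-36/r)^r\le C$. Since $\det S\le1$, we obtain in both cases
\[
\E_v(1-|\omega|^2)^{-18}\le C(\det S)^{-720/r}.
\]
Take $c_2=1/5760$, so that $720p/r\le d/8$. The last part of Lemma \ref{lem:corner} then gives
\begin{align}\label{eq:third}
\big\|(\E_v(1-|\omega|^2)^{-18})^{1/2}\big\|_{2p}\le C.
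\end{align}
The lemma follows from \eqref{eq:split}--\eqref{eq:third} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $d=\lfloor n/2\rfloor$, so that $4r\le d$. Let $\mathcal G=(u_j,v_j,z_j)_{j\le m}$ be a family of independent standard Gaussian vectors in $\C^d\oplus\C^d\oplus\C^{n-2d}$. For fixed $\mathcal G$ and random $W=UV^*$ as above, let $P_{\mathcal G}$ be the law of the point $x\in\T^m$ defined by
\[
e^{\ii x_j}=-\sgn(u_j^*Wv_j)^{-2},\qquad j=1,\ldots,m.
\]
The set of admissible $(U,V)$ is compact. Hence for every $x\in\supp P_{\mathcal G}$ there is an admissible pair with
\begin{align}\label{eq:planted}
e^{\ii x_j}(u_j^*UV^*v_j)^2\in(-\infty,0]\quad\text{for all }j.
\end{align}

Writing $|\hat P_{\mathcal G}(\alpha)|^2$ as an expectation over two independent copies $W,W'$, we find
\[
\E_{\mathcal G}|\hat P_{\mathcal G}(\alpha)|^2=\E_{W,W'}\prod_{j\in\supp\alpha}\gamma_{\alpha_j},\qquad\text{where }\gamma_{-l}=\overline{\gamma_l}.
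\]
Only supports of size $p\le\min\{3k,m\}\le\sqrt{3km}$ occur in $\Delta(P_{\mathcal G})$. By \eqref{eq:mlower} this is at most $c_2rd$ if $c_1$ is small. Lemma \ref{lem:gamma} and $\binom mp\le(em/p)^p$ give
\[
\E\Delta(P_{\mathcal G})\le\sum_{p=1}^{\min\{3k,m\}}\binom mp\big(2\epsilon_0^{-4}\|\Phi\|_p\big)^p\le\sum_{p\ge1}\Big(\frac{Cm(r^2+3k)}{r^2n^2}\Big)^p\le\Big(\frac\delta4\Big)^4,
\]
again for small $c_1$.

Given $\mathcal G$, draw $x$ from the measure $\mu$ that Lemma \ref{lem:repair} associates with $P_{\mathcal G}$. By Jensen's inequality, $x\in\supp P_{\mathcal G}$ with probability at least $1-\delta$. Let $\zeta_j$ be one of the two square roots of $e^{\ii x_j}$, chosen by independent fair coins, and put
\[
a_j=\frac{(u_j,\zeta_jv_j,z_j)}{|(u_j,v_j,z_j)|}.
\]
Conditionally on $\mathcal G$, any $k$ of the $\zeta_j$ are independent and uniform on the unit circle. In particular, these $k$ phases are independent of $\mathcal G$. By rotation invariance of the Gaussian distribution, the corresponding $a_j$ are independent and uniform on the sphere.

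If $x\in\supp P_{\mathcal G}$, choose $U,V$ as in \eqref{eq:planted}. Then every $\zeta_ju_j^*UV^*v_j$ is purely imaginary. The matrices
\[
\Pi_\pm=\frac12\begin{pmatrix}U\\\pm V\\0\end{pmatrix}\begin{pmatrix}U\\\pm V\\0\end{pmatrix}^*
\]
are mutually orthogonal projections of rank $r$. Finally, $a_j^*(\Pi_+-\Pi_-)a_j$ is a multiple of $\operatorname{Re}(\zeta_ju_j^*UV^*v_j)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:design}}

We round the vectors of Theorem \ref{th:lower} to a fine design.

\begin{proof}[Proof of Theorem \ref{th:design}]
Let $a_j$ and $\A$ be as in the preceding proof. We may assume that $c_1$ is so small that $m\le d^2$. Then the matrices $u_ju_j^*$ are almost surely linearly independent, and hence so are the $a_ja_j^*$. Thus $\A$ is almost surely surjective. Choose $\sigma>0$ such that its $m$-th singular value is at least $2\sigma$ with probability at least $1-\delta$.

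Partition the sphere into finitely many Borel cells of positive measure and small diameter. The mean of $(ww^*)^{\otimes t}$ over a cell lies in the convex hull of its values on that cell. It is therefore also the mean under a finitely supported probability measure on the cell. Replace each $a_j$ by a point $a_j'$ drawn from the measure of its cell, using independent randomness for different $j$. The $a_j'$ are $k$-wise independent, and their common law is a weighted $t$-design.

Let $\A'$ be their measurement operator, and put $\tau=\sigma\min\{1,\gamma/\sqrt{2rn}\}$. If the cells are small enough, then $\|\A'-\A\|_{F\to\ell_2}\le\tau$. With probability at least $1-2\delta$, the projections $\Pi_\pm$ of Theorem \ref{th:lower} exist and the $m$-th singular value of $\A'$ is at least $\sigma$. On this event $\|\A'(\Pi_+-\Pi_-)\|_{\ell_2}\le\tau\sqrt{2r}$. The solution of $\A'(E)=\A'(\Pi_+-\Pi_-)$ with least Frobenius norm therefore satisfies $\|E\|_*\le\sqrt n\,\tau\sqrt{2r}/\sigma\le\gamma$.
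\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

We use the Frobenius-robust rank null space property.

\begin{theorem}[{\cite[Theorem 3.1 and Remark 3.2]{KKRT}}]\label{th:nsp}
Suppose that
\[
\|Z_r\|_F\le\frac\rho{\sqrt r}\|Z_c\|_*+\tau\|\A(Z)\|_{\ell_q}\quad\text{for all }Z\in\mathcal{H}_n .
\]
Then, for all $X$ and all $\|\epsilon\|_{\ell_q}\le\eta$, every solution of \eqref{eq:nnm} satisfies
\[
\|X-X^\#\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2(3+\rho)}{1-\rho}\tau\eta .
\]
\end{theorem}

Put $s=4r/\rho^2$ and
\[
\mathcal Z=\{Z\in\mathcal{H}_n:\ \tr(Z^2)+\tr(Z)^2=1,\ \|Z\|_*\le\sqrt s\}.
\]
If $\|Z_r\|_F>\rho\|Z_c\|_*/\sqrt r$, then $\|Z\|_*\le\sqrt s\|Z\|_F$, so a positive multiple of $Z$ lies in $\mathcal Z$. Elements of $\mathcal Z$ have Frobenius norm at most one, and $q\ge2$. The hypothesis of Theorem \ref{th:nsp} with $\tau=10m^{-1/q}$ therefore follows from
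\begin{align}\label{eq:goal}
\inf_{Z\in\mathcal Z}\|\A(Z)\|_{\ell_2}^2\ge m/100 .
\end{align}
The next lemma bounds a squared measurement from below by the trace of a bounded matrix against a density matrix, that is, a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:lift}
Let $1\le\ell\le n/20$ and $1\le J\le s$ be integers, and put $\lambda=\ell^2/(sn(n+1))$. Let $a$ be drawn from a $3$-design or uniformly. If $J>1$, assume that $\ell=\lfloor n/20\rfloor$ and that $a$ is drawn from a $4$-design or uniformly. There are Hermitian matrices $K(a)$ and density matrices $\Omega(Z)$, $Z\in\mathcal Z$, of size $(2n+1)^{2J\ell}$ such that
\begin{enumerate}
\item[(i)] $\|K(a)\|_\infty\le e$ and $\|\E K(a)^2\|_\infty\le Cs\lambda$,
\item[(ii)] $\tr(\Omega(Z)K(a))\le eJ\lambda\, n(n+1)(a^*Za)^2$,
\item[(iii)] $\E\tr(\Omega(Z)K(a))\ge J\lambda/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
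Let $Z_\pm$ be the positive and negative parts of $Z$. On $\C^n\oplus\C^n\oplus\C$ define
\[
\varrho=s^{-1/2}\big(Z_+\oplus Z_-\oplus(\sqrt s-\|Z\|_*)\big),\qquad O=aa^*\oplus(-aa^*)\oplus0 .
\]
Then $\varrho$ is a density matrix and $O^2$ is a projection. Put
\[
B=\sum_{i=1}^\ell(I-O^2)^{\otimes(i-1)}\otimes O\otimes(I-O^2)^{\otimes(\ell-i)},\qquad B_J=\operatorname{Im}\Big[\Big(I+\frac{\ii B}{\sqrt J}\Big)^{\otimes J}\Big],
\]
where $\operatorname{Im}Y=(Y-Y^*)/(2\ii)$. Finally, let
\[
K(a)=B_J\otimes B_J,\qquad\Omega(Z)=\varrho^{\otimes2J\ell}.
\]

The summands of $B$ have orthogonal ranges. So $B^2$ is a projection, and it is dominated by the sum of the $\ell$ copies of $O^2$ that act on a single factor. In particular $\|B_J\|_\infty\le(1+1/J)^{J/2}\le\sqrt e$. If $J=1$, then $B_J=B$, and the design property gives
\[
\|\E K(a)^2\|_\infty\le\ell^2\|\E\, O^2\otimes O^2\|_\infty=\frac{2\ell^2}{n(n+1)}=2s\lambda .
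\]
If $J>1$, then $s\lambda\ge c$, and the bound $\|K(a)\|_\infty\le e$ suffices. This proves (i).

Put $y=\sqrt{n(n+1)}\,a^*Za$ and $z=a^*|Z|a/\sqrt s\in[0,1]$. Then
\[
\beta:=\tr(\varrho^{\otimes\ell}B)=\sqrt\lambda\,y\,(1-z)^{\ell-1}\in[-1,1].
\]
Moreover $\tr(\Omega(Z)K(a))=\phi^2$, where
\[
\phi=\operatorname{Im}\Big(1+\frac{\ii\beta}{\sqrt J}\Big)^J=\Big(1+\frac{\beta^2}J\Big)^{J/2}\sin\Big(J\arctan\frac\beta{\sqrt J}\Big).
\]
It follows that $\phi^2\le eJ\beta^2$, which gives (ii). If $J\beta^2\le1$, the same formula gives $\phi^2\ge J\beta^2/4$. Thus in all cases
\begin{align}\label{eq:phi}
\phi^2\ge\tfrac14J\beta^2(1-J\beta^2).
\end{align}

For (iii), recall that for a $t$-design, $n(n+1)\cdots(n+t-1)\,\E(aa^*)^{\otimes t}$ is the sum of the $t!$ operators that permute the tensor factors. For $t=2$ this gives $\E y^2=1$. For $t=3$ it gives, as in \cite{Gilles},
\begin{align*}
(n+2)\sqrt s\;\E y^2z&=\big(\tr(Z)^2+\tr(Z^2)\big)\tr|Z|+2\tr(Z)\tr(Z|Z|)+2\tr(|Z|^3)\\
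&\le5\|Z\|_*\le5\sqrt s .
\end{align*}
By Bernoulli's inequality,
\[
\E\beta^2\ge\lambda\,(\E y^2-2\ell\,\E y^2z)\ge\lambda/2.
\]
This proves (iii) for $J=1$, where $\phi=\beta$. For $J>1$ we use $t=4$. Since $|\tr(Z^i)|\le1$ for all $i\ge1$, we have $\E y^4\le24$. As $J\lambda\le1/400$, inequality \eqref{eq:phi} gives $\E\phi^2\ge\frac14J\lambda(\frac12-24J\lambda)\ge J\lambda/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Suppose first that the minimum in \eqref{eq:mupper} is attained by the second term. Put $\nu=k/\log(2n)\ge1$ and
\[
\ell=\min\{\lfloor\nu\rfloor,\lfloor n/20\rfloor\},\qquad J=\max\{1,\lfloor\nu/n\rfloor\}.
\]
Then $\nu/80\le J\ell\le\nu$ and $J\le r\le s$, and $J=1$ in case (a). So Lemma \ref{lem:lift} applies, and the matrices $K(a)$ have size at most $e^{4k}$. By Lemma \ref{lem:bernstein}, with probability at least $1-e^{-k}\ge1-1/n$,
\[
\Big\|\sum_{j=1}^m\big(K(a_j)-\E K(a_j)\big)\Big\|_\infty\le C\big(\sqrt{ms\lambda k}+k\big).
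\]
Since $J\le s$, the right-hand side is at most $mJ\lambda/32$ as soon as
\[
m\ge C\,\frac{sk}{J^2\lambda}=C\,\frac{s^2n(n+1)k}{(J\ell)^2}.
\]
This follows from \eqref{eq:mupper} if $C_1$ is large. On this event, taking the trace against $\Omega(Z)$ and using (ii) and (iii) gives
\[
eJ\lambda\,\|\A(Z)\|_{\ell_2}^2\ge\sum_{j=1}^m\tr(\Omega(Z)K(a_j))\ge\frac{mJ\lambda}{32}\qquad\text{for all }Z\in\mathcal Z .
\]
As $32e<100$, this proves \eqref{eq:goal}.

Now suppose that $m\ge C_1n^2\log(2n)$. Equip $\mathcal{H}_n$ with the inner product $\tr(ZZ')+\tr(Z)\tr(Z')$, and let the vector $\psi_a$ represent the functional $Z\mapsto\sqrt{n(n+1)}\,a^*Za$. The design property gives $\E\psi_a\psi_a^{\mathsf T}=I$. By unitary invariance $|\psi_a|$ does not depend on $a$, so $|\psi_a|^2=n^2$. Apply Lemma \ref{lem:bernstein} with $R=v=n^2$ and with $\lceil\log(2n)\rceil\le k$ in place of $k$. It shows that $\sum_j\psi_{a_j}\psi_{a_j}^{\mathsf T}\succeq\frac m2I$ with probability at least $1-1/n$. This again implies \eqref{eq:goal}.

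In both cases Theorem \ref{th:nsp} completes the proof.
\end{proof}

\appendix
\section{}

\subsection{Products on the torus}

The following lemma is inequality \eqref{eq:product}. The first half of its proof is a square function estimate of the kind introduced by Bourgain \cite{Bourgain}.

\begin{lemma}\label{lem:product}
There is an absolute constant $\Lambda\ge2$ such that
\[
\Big|\int fF\Big|\le(2e)^k\|f\|_1[F]_1\qquad\text{and}\qquad[F_1F_2F_3]_1\le[F_1]_\Lambda[F_2]_\Lambda[F_3]_\Lambda
\]
for all real $f\in L^1(\T^m)$ of degree at most $k$ and all $F,F_1,F_2,F_3$ with absolutely convergent Fourier series.
\end{lemma}

\begin{proof}
Write $f=\sum_{|A|\le k}f_A$, where $f_A$ depends only on the variables in $A$ and has mean zero in each of them. Let $x^+,x^-\in\T^m$ be independent and uniform. For $\sigma\in\{\pm1\}^m$ put $x^\sigma=(x_j^{\sigma_j})_j$. Then
\[
f(x^\sigma)=\sum_{|A|\le k}c_A(x^+,x^-)\prod_{j\in A}\sigma_j .
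\]
The conditional expectation of $f_B(x^\sigma)$ given $(x_j^+)_{j\in A}$ equals $f_B(x^+)$ if $B\subseteq A$ and $\sigma=1$ on $B$. Otherwise it is zero. Hence the conditional expectation of $c_A$ is $2^{-|A|}f_A(x^+)$.

On the discrete cube, the $L^2$ norm of a polynomial of degree at most $k$ is at most $e^k$ times its $L^1$ norm \cite[Theorem 9.22]{OD}. Together with Minkowski's inequality this gives
\[
\Big(\sum_A\|f_A\|_1^2\Big)^{1/2}\le2^k\,\E\Big(\sum_Ac_A^2\Big)^{1/2}\le(2e)^k\|f\|_1 .
\]
The first claim follows, because $|\int fF|\le\sum_A\|f_A\|_1|F|_A$.

For the second claim, let $\chi_1,\ldots,\chi_m$ be independent centred variables whose two values are the roots of $\chi^2=1+\chi$. The products $\chi_A=\prod_{j\in A}\chi_j$ are orthonormal, and
\[
\chi_A\chi_B=\sum_{A\triangle B\subseteq D\subseteq A\cup B}\chi_D .
\]
If $\alpha,\alpha'\in\Z^m$ have supports $A$ and $B$, then the support of $\alpha+\alpha'$ is one of these sets $D$. Put $\widetilde F=\sum_A|F|_A\chi_A$. It follows that $|F_1F_2F_3|_D$ is at most the coefficient of $\chi_D$ in $\widetilde F_1\widetilde F_2\widetilde F_3$. Therefore
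\[
[F_1F_2F_3]_1\le\|\widetilde F_1\widetilde F_2\widetilde F_3\|_2\le\prod_{i=1}^3\|\widetilde F_i\|_6 .
\]
Hypercontractivity for a fixed two-point distribution \cite[Chapter 10]{OD} states that $\|\widetilde F\|_6\le[F]_\Lambda$, where $\Lambda$ does not depend on $m$.
\end{proof}

\subsection{A reverse hypercontractive inequality}

The next lemma is an instance of reverse hypercontractivity; see \cite{MOS}. We include a direct proof.

\begin{lemma}\label{lem:reverse}
Let $\kappa$ be an even probability density on $\T$ with $|\kappa-1|\le1/4$, and let $T$ be convolution with $\kappa^{\otimes m}$. For real $H\in L^2(\T^m)$ we have, everywhere on $\T^m$,
\[
T\Big(\frac1{1+T(H^2)}\Big)\le\frac1{1+(T^2H)^2}.
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $y-x$ and $z-y$ be independent with density $\kappa^{\otimes m}$. We show that
\begin{align}\label{eq:reverse}
\E\frac1{\E[F(z)^2\mid y]}\le\frac1{(\E F(z))^2}
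\end{align}
for every $F\in L^2$ that is bounded below by a positive constant. The lemma then follows by taking $F=\sqrt{1+H^2}$ and using Jensen's inequality.

Let $m=1$. Normalize $\E F(z)=1$ and put $v=\operatorname{Var}F(z)$. The conditional law of $z$ given $y$ has density $\kappa(z-y)/(\kappa*\kappa)(z-x)$ with respect to the law of $z$. Since $|\kappa*\kappa-1|\le1/16$, this density lies in $[\frac23,\frac43]$. Write $\E[F(z)^2\mid y]=1+v+D$. Then $\E D=0$, $1+v+D\ge\frac23(1+v)$, and
\[
|D|\le\tfrac13\E|F(z)^2-1|\le\tfrac13(v+2\sqrt v)\le\tfrac13\sqrt{5v(1+v)} .
\]
Consequently
\[
\E\frac1{1+v+D}=\frac1{1+v}+\E\frac{D^2}{(1+v)^2(1+v+D)}\le\frac1{1+v}+\frac{5v}{6(1+v)^2}\le1 .
\]

For $m>1$ write $y=(y_1,y')$ and $z=(z_1,z')$. Fix $y'$ and apply the case $m=1$ to the function $z_1\mapsto(\E_{z'}[F(z_1,z')^2\mid y'])^{1/2}$. By Minkowski's inequality,
\[
\E_{y_1}\frac1{\E[F(z)^2\mid y]}\le\frac1{\E_{z'}[(\E_{z_1}F(z_1,z'))^2\mid y']}.
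\]
Induction on $m$ gives \eqref{eq:reverse}.
\end{proof}

\subsection{Corners of random unitary matrices}

\begin{lemma}\label{lem:corner}
Let $4r\le d$. Let $M$ consist of the first $r$ rows of a uniformly distributed complex $d\times r$ matrix with orthonormal columns. Let $Y\in\C^{r\times r}$. Let $Q$ be a homogeneous quadratic polynomial in the entries of $M$, without conjugates, and let $|Q|$ be the Euclidean norm of its coefficients. For $p\ge2$,
\[
\big\|\,\|M\|_F\big\|_p\le C\,\frac{r+\sqrt p}{\sqrt d},\qquad\|\tr(MY)\|_p\le C\sqrt{\frac pd}\,\|Y\|_F,\qquad\|Q(M)\|_p\le C\,\frac pd\,|Q| .
\]
Moreover, $\E\det(I-M^*M)^{-p}\le2^{rp}$ for $0\le p\le d/8$.
\end{lemma}

\begin{proof}
Let $G=UR$ be the QR decomposition of a standard complex Gaussian $d\times r$ matrix, and take $M$ to be the top block of $U$. The matrix $R$ is independent of $U$ and has independent entries. Those above the diagonal are standard complex Gaussians, and $R_{jj}^2$ has a gamma distribution with shape $d-j+1$. In particular $\E R_{jj}\ge\sqrt d/2$, and
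\[
\E[G_{ij}\mid U]=U_{ij}\,\E R_{jj},\qquad\E[G_{ij}G_{i'j'}\mid U]=U_{ij}U_{i'j'}\,\E[R_{jj}R_{j'j'}].
\]
Thus a linear form in $U$ is the conditional expectation of a linear form in $G$, with each coefficient multiplied by a factor of at most $2/\sqrt d$. The same holds for a quadratic form, with factors of at most $4/d$. The first three bounds now follow from Jensen's inequality, Gaussian concentration and Gaussian hypercontractivity.

Let $G_0$ consist of the last $d-r$ rows of $G$. Then
\[
\det(G_0^*G_0)=\det(I-M^*M)\det(G^*G),
\]
and the two factors on the right are independent. By the QR decomposition, both Gram determinants are products of independent gamma variables. For $p=\lfloor d/4\rfloor$ this gives
\[
\E\det(I-M^*M)^{-p}=\prod_{j=1}^r\prod_{i=1}^p\frac{d-j+1-i}{d-r-j+1-i}\le\Big(1+\frac{4r}d\Big)^{rp}\le2^{rp}.
\]
Smaller values of $p$ follow from Jensen's inequality.
\end{proof}

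\subsection{Matrix concentration under limited independence}

\begin{lemma}\label{lem:bernstein}
Let $k\ge2$. Let $Y_1,\ldots,Y_m$ be $k$-wise independent random Hermitian matrices of size $D\le e^{4k}$ with $\|Y_j\|_\infty\le R$ and $\|\E Y_j^2\|_\infty\le v$. With probability at least $1-e^{-k}$,
\[
\Big\|\sum_{j=1}^m(Y_j-\E Y_j)\Big\|_\infty\le C\big(\sqrt{mvk}+Rk\big).
\]
\end{lemma}

\begin{proof}
Let $S$ be the centred sum, and let $S'$ be the corresponding sum of fully independent copies. The matrix Bernstein inequality \cite{Tropp} states that
\[
\mathbb P(\|S'\|_\infty\ge x)\le2D\exp\Big(-\frac{x^2/2}{mv+2Rx/3}\Big).
\]
Let $p$ be the largest even integer not exceeding $k$, so that $p\ge k/2$. Each term in the expansion of $\tr S^p$ involves at most $k$ of the matrices. Hence, integrating the tail bound,
\[
\E\|S\|_\infty^p\le\E\tr S^p=\E\tr S'^p\le D\,\E\|S'\|_\infty^p\le\big(C(\sqrt{mvk}+Rk)\big)^p .
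\]
Markov's inequality finishes the proof.
\end{proof}

\end{document}
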